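# Doubly and Triply Exponential Sets of Generalizations in Languages with Atom-Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nominal generalization with atom-variables, a solution is a term with a freshness context, and solutions are compared by inclusion of their ground instances. We determine how many least general generalizations (lggs) a problem of size $N$ can have modulo associativity (A), commutativity (C) or both (AC), for two classes of signatures. All our signatures contain two constants, a free binary symbol and an equational symbol.

With infinitely many free unary symbols, the worst case is $2^{2^{\Theta(N\log N)}}$. For a finite signature whose equational symbols are commutative but not associative, it is $2^{2^{2^{\Theta(N)}}}$. In the second case a complete set may need terms with exponentially many atom-variables. Hence no algorithm that computes small terms and afterwards adds freshness constraints can be complete. Asking for only one lgg does not make the output small: unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, the size of the smallest lgg is not polynomially bounded for any of the three theories.

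## 1 Introduction

To generalize two expressions is to find a pattern that has both among its instances [11]. For example, $h(X,X)$ and $h(X,Y)$ both generalize $h(0,0)$ and $h(1,1)$. The first is better because it has fewer instances. Modulo A, C or AC there may be several incomparable best patterns, the *least general generalizations* (lggs). In the first-order case none of them is larger than the input, so a problem of size $N$ has at most $2^{O(N\log N)}$ lggs.

Nantes-Sobrinho, Schmidt-Schauß, Baumgartner and Kutsia [10] study these theories in $\mathrm{NL}_A$, a language with binders, freshness constraints and variables ranging over atoms. They state that the problem is finitary, and describe its lgg sets as exponentially large because arguments can be rearranged. Their algorithm $\mathrm{NAU}_E$ branches over the rearrangements to compute terms. A post-processing step then strengthens the context of each term, producing one generalization from it.

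We show that the true number of lggs is larger by one or two exponentials. An input with $n$ atom-variables stands for exponentially many equality patterns, and a generalization may rearrange the arguments differently for each pattern. Over a finite signature it may also distinguish cases by the shape of the value of a term-variable. A problem of size $O(n)$ can then have doubly exponentially many independent cases.

**Contributions.** We assume throughout that the signature contains two constants, a free binary symbol, and a symbol that is A, C or AC.

1. There are problems of size $O(n)$, without binders or swappings, whose complete sets of generalizations all have at least $2^{\mathrm{Bell}(n)}$ members (Theorem 11). With infinitely many free unary symbols, a problem of size $N$ with $n$ atom-variables has at most $2^{N^{O(1)}\mathrm{Bell}(n)}$ lggs (Theorem 18).
2. Over each finite signature without associative symbols, the maximal number of lggs is $2^{2^{2^{\Theta(N)}}}$ (Theorems 14 and 18).
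3. Over these finite signatures, even weak completeness requires terms with $2^{\Omega(N)}$ atom-variables, provided that the added constraints must leave a generalization. In this sense $\mathrm{NAU}_{\mathsf C}$ is not weakly complete, and neither is any algorithm whose output terms have polynomial size (Corollary 19).
4. If every problem has some lgg of polynomial size, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Theorem 21).

**Related Work.** Generalization modulo A, C and AC has been studied for first-order terms [1] and higher-order patterns [3]; see the survey [4]. With literal atoms, nominal generalization need not have minimal complete sets [2]. Schmidt-Schauß and Nantes-Sobrinho [12] proposed the semantic approach with atom-variables for the empty theory, and [10] is its equational extension. We know of no earlier lower bound above a single exponential for the number of lggs in this setting. The doubly exponential estimates in [10] are upper bounds for other quantities, namely the cost of equivariance and the number of candidate contexts. For the dual problem of AC-unification, doubly exponential solution sets are classical [7].

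Our constructions borrow several ideas. Freshness constraints on atom-variables are known to encode propositional choices [13]. Detecting all malformed instances with a few patterns comes from work on pattern inclusion [6], and complementing a linear term over a finite signature comes from [9]. The last step of Theorem 21 is Ko's tournament argument [8], used for nondeterministic selectors in [5].

## 2 Preliminaries

### 2.1 Ground Nominal Terms with Equational Theories

A signature $\Sigma$ consists of free symbols and of binary symbols that are A, C or AC. It always contains constants $0,1$, a free binary symbol $\langle\cdot,\cdot\rangle$, and an equational symbol $\oplus$. A *pair* is a term headed by $\langle\cdot,\cdot\rangle$. Longer tuples are nested to the right, and $\langle u\rangle$ means $u$. We call $\Sigma$

- *open* if it has infinitely many free unary symbols;
- *finite commutative* if it is finite and has no A or AC symbol.

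Constants in asymptotic notation may depend on $\Sigma$.

Ground terms are given by $u::=a\mid f(u_1,\dots,u_k)\mid\lambda a.u$, where $a$ ranges over an infinite set of atoms. We write $\mathrm{fa}(u)$ for the set of free atoms of $u$, and $a\#u$ for $a\notin\mathrm{fa}(u)$. A finite permutation $\pi$ of the atoms acts on terms, and $\pi\cdot u$ is a *renaming* of $u$.

The congruence $\approx$ is generated by $\alpha$-conversion and the axioms of the equational symbols. It preserves $\mathrm{fa}(u)$, the number $|u|$ of nodes, and the multiset of function symbols. If $\pi$ and $\pi'$ agree on $\mathrm{fa}(u)$, then $\pi\cdot u\approx\pi'\cdot u$.

### 2.2 Nominal Terms with Atom-Variables

The language $\mathrm{NL}_A$ of [10] has atom-variables $A,B,\dots$ and term-variables $X,Y,\dots$:

$$s::=W\mid\pi\cdot X\mid f(s_1,\dots,s_k)\mid\lambda W.s,\qquad W::=\pi\cdot A,\qquad\pi::=\mathit{id}\mid(W_1\;W_2)\circ\pi .$$

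A *context* is a finite set of constraints $W\#s$. A *term-in-context* $(\Gamma,r)$ consists of a context and a term, and the context may mention variables that are absent from the term. *Size* is the total number of symbol occurrences.

The *skeleton* of a term is obtained by erasing permutations and binder names and replacing each remaining atom or atom-variable by $\bullet$. Term-variables are kept.

## 3 The Semantics of Terms-in-Context

**Definition 1.** An *interpretation* $\rho$ maps atom-variables to atoms, not necessarily injectively, and term-variables to ground terms. It *respects* $\Gamma$ if $W\rho\#s\rho$ for every constraint $W\#s$ in $\Gamma$. The set $[\![\Gamma,r]\!]$ of *instances* of $(\Gamma,r)$ consists of the terms $r\rho$, modulo $\approx$, where $\rho$ respects $\Gamma$. We say that $H$ is *below* $G$ if $[\![H]\!]\subseteq[\![G]\!]$, and *equivalent* to $G$ if these sets are equal.

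Sets of instances are closed under renaming. The constraint $W\#\lambda W_1\dots\lambda W_k.W$ says that $W$ equals some $W_i$. For $k=1$ we write it as $W=W_1$. The number of equality patterns of $n$ atom-variables is $\mathrm{Bell}(n)=2^{\Theta(n\log n)}$.

**Lemma 2.** *Fix values for the atom-variables of $\Gamma$, and let $V$ be the set of these values. Then $\Gamma$ is either false or equivalent to a conjunction of conditions $a\#X$ with $a\in V$.*

*Proof.* Every evaluated permutation preserves $V$ and fixes all other atoms. A condition $a\#s$ with $a\in V$ distributes over function symbols. At a binder it either becomes true or passes to the body. At an atom it is true or false. At $\pi\cdot X$ it becomes $\pi^{-1}(a)\#X$. ∎

In particular, an interpretation still respects $\Gamma$ after we change the value of a term-variable without giving it new free atoms from $V$.

**Lemma 3 (Unions).** *Let $(\Gamma_1,r_1),\dots,(\Gamma_k,r_k)$ have size at most $m$ and a common skeleton. Some term-in-context with this skeleton and size $O(km^2)$ has exactly the instances $\bigcup_i[\![\Gamma_i,r_i]\!]$.*

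*Proof.* Build a term $r$ from the skeleton as follows. Put a new atom-variable at each $\bullet$ and each binder. Put a product of $m$ swappings of new atom-variables on each occurrence of a term-variable. Pad the corresponding permutations of $r_i$ with trivial swappings, and add to $\Gamma_i$ the equations identifying each new variable with the corresponding expression of $r_i$. We may thus assume that $r_i=r$ for all $i$.

Take new atom-variables $S,S_1,\dots,S_k$ and let

$$\Gamma=\{S\#\lambda S_1\dots\lambda S_k.S\}\;\cup\;\{((S\;W)\cdot S_i)\#t\;\mid\;1\le i\le k,\ (W\#t)\in\Gamma_i\}.$$

If $\rho$ respects $\Gamma$, then $S\rho=S_i\rho$ for some $i$. Each $(S\;W)\cdot S_i$ then evaluates to $W\rho$, so $\rho$ respects $\Gamma_i$.

Conversely, let $\rho$ respect $\Gamma_i$. Give $S_1,\dots,S_k$ distinct unused atoms and put $S\rho=S_i\rho$. The constraints with index $i$ hold. For $j\ne i$, the expression $(S\;W)\cdot S_j$ evaluates to $S_j\rho$, which is fresh for $t\rho$. So $\Gamma$ is respected. ∎

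**Remark 4.** The EQR-contexts of [10, 12] assign to each equality pattern either falsity or a set of constraints $A\#X$. By Lemma 2 every context can be written in this way. By Lemma 3 every EQR-context can be simulated using auxiliary atom-variables. Our bounds on the *number* of generalizations therefore hold for both kinds of context.

**Definition 5 (Cells).** A *cell* $(\Delta,q)$ consists of a term $q$ written with concrete atoms in place of atom-variables, and a finite set $\Delta$ of constraints $a\#Y$ on its term-variables. Its *width* is the number of atoms it mentions. We regard a cell as a term-in-context by replacing its atoms with atom-variables that are constrained to be pairwise distinct. Its instances are thus the renamings of the terms $q\sigma$, where the ground substitution $\sigma$ satisfies $\Delta$.

## 4 Generalization Problems modulo Equational Theories

> **Given:** terms-in-context $(\nabla,s)$ and $(\nabla,t)$, where $\nabla$ is satisfiable.
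>
> **Find:** a complete set of their generalizations.

**Definition 6.** A *generalization* is a term-in-context that has both inputs below it. It is an *lgg* if every generalization below it is equivalent to it. A set of generalizations is *complete* if it has a member below every generalization. Let $\mu_\Sigma(N)$ be the supremum, over problems of size at most $N$, of the least cardinality of a complete set.

If a finite complete set exists, a smallest one contains exactly one representative of each equivalence class of lggs. It is the minimal complete set of [10].

Mapping all term-variables to $0$ gives, by Lemma 2, an instance of $(\nabla,s)$ with at most $N$ nodes. Hence the skeleton of a generalization has at most $N$ nodes, and its function symbols are $0$ or occur in $s$. Up to the names of term-variables, there are $N^{O(N)}$ such skeletons.

## 5 Selection Problems: A Doubly Exponential Lower Bound

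**Idea of the construction.** One input offers two alternatives, and the other has room for only one. A generalization keeps one alternative and absorbs the other into a term-variable. Its context can make this choice separately in each of many cases.

### 5.1 Selecting One of Two Terms

Every term is a $\oplus$-combination of terms that are not headed by $\oplus$. We call these its *summands*. Equivalent ground terms have the same multiset of summands modulo $\approx$. Define

$$\mathsf{two}(u,v)=(0\oplus u)\oplus(v\oplus0),\qquad\mathsf{one}(p)=(Z_1\oplus p)\oplus Z_2,$$

where $Z_1,Z_2$ are distinct term-variables that do not occur in $p$. Whether $\oplus$ is A, C or AC, ground pairs $u,v,w$ satisfy

$$\exists e_1,e_2.\ \ \mathsf{two}(u,v)\approx(e_1\oplus w)\oplus e_2\quad\Longleftrightarrow\quad w\approx u\ \text{ or }\ w\approx v.\tag{1}$$

**Definition 7.** A *selection problem* has inputs $(\nabla,\mathsf{two}(q,q'))$ and $(\nabla,\mathsf{one}(p))$, where $p,q,q'$ are pairs and $Z_1,Z_2$ do not occur in $\nabla$. A term-in-context $H=(\Gamma,\mathsf{one}(r'))$ in which $r'$ is a pair is called *focused*. Its *core* is $[\![\Gamma,r']\!]$. Here $\Gamma$ may mention $Z_1,Z_2$.

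By Lemma 2 we can always reset $Z_1$ and $Z_2$ to $0$. So for focused $H$ and a ground pair $w$,

$$w\in\mathrm{core}(H)\quad\Longleftrightarrow\quad(0\oplus w)\oplus0\in[\![H]\!].\tag{2}$$

In particular, inclusion of instances implies inclusion of cores.

**Lemma 8 (Focusing).** *Below every generalization of a selection problem there is a focused generalization.*

*Proof.* Let $H=(\Gamma,r)$ be a generalization and take $w\in[\![\nabla,p]\!]$. Both $(0\oplus w)\oplus0$ and $(1\oplus w)\oplus1$ are instances of $H$. So $r$ has at most three summands. At most one of them is a pair, and the others have the form $\pi\cdot Z$.

Another instance is $(e_1\oplus w)\oplus e_2$, where $e_1,e_2$ are abstractions with $|w|<|e_1|<|e_2|$. The summands of $r$ are instantiated to disjoint nonempty groups of these three terms. Since the three sizes differ, no variable forms two summands of $r$. A pair summand is instantiated to the smallest term $w$, so it cannot contain a variable that also forms a summand. Thus a summand $\pi\cdot Z$ is the only occurrence of $Z$ in $r$. Substituting $\pi^{-1}\cdot Z$ for $Z$ throughout $H$ removes its permutation without changing $[\![H]\!]$.

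Suppose that no summand is a pair. Then $r$ matches every ground term $(e_1\oplus e)\oplus e_2$. Take an interpretation respecting $\Gamma$, and rename it so that the values of its atom-variables do not occur in this term. Lemma 2 shows that the term is in $[\![H]\!]$. So $(\emptyset,\mathsf{one}(\langle Y_1,Y_2\rangle))$ is below $H$, and it is a generalization by (1).

Otherwise let $r'$ be the pair summand. Since $r$ matches $(0\oplus w)\oplus0$, there are two possibilities modulo the axioms. Either $r$ is $\mathsf{one}(r')$, or $\oplus$ is AC and $r$ is $r'\oplus Z$. In the second case, substitute $Z_1\oplus Z_2$ for $Z$ throughout $H$, with $Z_1,Z_2$ new. Every instance of an input has at least three summands, so none is lost. ∎

### 5.2 From Covers to Generalizations

**Definition 9.** A *cover* of $(\nabla,s)$ is a list $Q_1,\dots,Q_m$ of terms-in-context with a common skeleton such that $[\![\nabla,s]\!]\subseteq\bigcup_i[\![Q_i]\!]$. It is *irredundant* if no $Q_i$ can be omitted.

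We mark alternatives with three *flags*, always used under the constraint $A\#B$:

$$\phi_0=\langle B,A,A\rangle,\qquad\phi_1=\langle A,B,A\rangle,\qquad\phi_2=\langle A,A,B\rangle .$$

They have the same skeleton and pairwise disjoint sets of instances.

**Lemma 10 (Amplification).** *Let $\nabla$ be satisfiable, let $(\nabla,s)$ have an irredundant cover of length $m$, and let $A,B$ be new. Consider the selection problem with context $\nabla\cup\{A\#B\}$ and terms*

$$\mathsf{two}(\langle\phi_1,s\rangle,\langle\phi_2,s\rangle)\qquad\text{and}\qquad\mathsf{one}(\langle\phi_0,s\rangle).$$

*Every complete set for this problem has at least $2^m$ pairwise inequivalent members.*

*Proof.* Write $Q_i=(\Delta_i,q_i)$ and put $Q_i^j=(\Delta_i\cup\{A\#B\},\langle\phi_j,q_i\rangle)$. For each $F\colon\{1,\dots,m\}\to\{1,2\}$, Lemma 3 gives $(\Gamma_F,r_F)$, not mentioning $Z_1,Z_2$, with

$$[\![\Gamma_F,r_F]\!]=\bigcup_i\Big([\![Q_i^0]\!]\cup[\![Q_i^{F(i)}]\!]\Big).$$

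By (1) and the cover property, $G_F=(\Gamma_F,\mathsf{one}(r_F))$ is a generalization. It suffices to show that no generalization is below two different $G_F$.

Suppose that a generalization $H$ is below $G_F$ and $G_{F'}$, where $F(i)=1$ and $F'(i)=2$. By Lemma 8 we may assume that $H$ is focused. By irredundancy, some $u\in[\![\nabla,s]\!]$ is an instance of no $Q_j$ with $j\ne i$.

Let $f_1,f_2$ be the values of $\phi_1,\phi_2$ for one choice of distinct atoms. Then $\mathsf{two}(\langle f_1,u\rangle,\langle f_2,u\rangle)\in[\![H]\!]$. By (1), the core of $H$ contains $\langle f_1,u\rangle$ or $\langle f_2,u\rangle$. The first is not in the core of $G_{F'}$, and the second is not in the core of $G_F$. This contradicts (2). ∎

**Theorem 11.** *For every $n\ge1$ there is a problem of size $O(n)$ whose complete sets all have at least $2^{\mathrm{Bell}(n)}$ members. It has $n+2$ atom-variables, one constraint, and no binders or swappings.*

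*Proof.* Let $s=\langle A_1,\dots,A_n\rangle$. For each equality pattern of the $A_i$, take $s$ with the context that specifies this pattern. These terms-in-context form an irredundant cover of $(\emptyset,s)$. Apply Lemma 10. ∎

**Example 12.** For $n=2$ the proof gives four generalizations $G_F$. Two of them always keep the same alternative. A third keeps the first alternative when $A_1=A_2$ and the second when $A_1\ne A_2$. The fourth does the opposite.

## 6 Finite Commutative Signatures: A Triply Exponential Lower Bound

In this section $\Sigma$ is finite commutative and $n\ge3$.

**Idea of the construction.** A constant number of small patterns detect all ground terms except the complete binary trees of height $n$ labelled by distinct atoms. Any two such trees are renamings of each other. They can therefore be covered by terms $\langle Y,\pi\cdot Y\rangle$ in which $\pi$ moves exponentially many atoms. Different cycle types of $\pi$ need different members of the cover.

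### 6.1 Recognizing Trees with Distinct Labels

Each underscore below stands for a new term-variable. Put

$$\mathsf{nd}(e,x,y)=\langle e,\ \langle0,x\rangle\oplus\langle1,y\rangle\rangle,\qquad\Diamond P=\langle\_,\ \langle\_,P\rangle\oplus\_\rangle,$$

$$\mathsf{edge}(D,C)=\langle D,\ \langle\_,\langle C,\_\rangle\rangle\oplus\_\rangle .$$

We work modulo $\approx$. A *leaf* is a term $\langle a,0\rangle$, and an *inner node* is a term $\mathsf{nd}(a,x,y)$. In both cases the atom $a$ is the *label*. Trees of height $0$ are leaves. Trees of height $i+1$ are inner nodes in which $x,y$ are trees of height $i$. Because of the markers $0$ and $1$, two trees of height $n$ are equivalent exactly when they have the same label at every address in $\{0,1\}^{\le n}$. A tree of height $n$ is *good* if its $M=2^{n+1}-1$ labels are distinct.

Call $v$ a *child* of an arbitrary ground term $u$ if $u\approx\langle e_1,\langle e_2,v\rangle\oplus e_3\rangle$ for some $e_1,e_2,e_3$. The children of $\mathsf{nd}(e,x,y)$ are $x$ and $y$. The pattern $\Diamond^jP$ matches $u$ exactly when $P$ matches a descendant of $u$ at distance $j$.

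Define $K_0=X$ and $K_{j+1}=\mathsf{nd}(0,X,K_j)$, and write $R[x]$ for $R\{X\mapsto x\}$. By induction on $j\ge1$, the descendants of $K_j[x]$ at distance $j$ are exactly the descendants of $x$ at distances $0,\dots,j-1$.

A *frame* is a term without permutations or repeated variables in which the term-variables are exactly the nodes of depth $4$. Since $\Sigma$ is finite, there are finitely many frames up to the names of variables. Every ground term matches some frame. The symbols at depth at most $3$ determine whether a ground term is an inner node, and whether it is a leaf. So each of these two properties holds for all instances of a frame or for none.

A *test* is a triple $(R,\Delta,P)$. A ground term $x$ *triggers* it if $R[x]\in[\![\Delta,P]\!]$. We use the following tests, with $\Delta=\{D\#D'\}$ in (T4) and $\Delta=\emptyset$ elsewhere.

| Test | $R$ | $P$ |
|---|---|---|
| (T1) | $K_n$ | $\Diamond^n\Phi$, for each frame $\Phi$ whose instances are not inner nodes |
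| (T2) | $X$ | $\Diamond^n\Phi$, for each frame $\Phi$ whose instances are not leaves |
| (T3) | $K_n$ | $\Diamond^n\,\mathsf{nd}(\_,\langle C,\_\rangle,\langle C,\_\rangle)$ |
| (T4) | $\langle K_n,K_n\rangle$ | $\langle\Diamond^n\mathsf{edge}(D,C),\ \Diamond^n\mathsf{edge}(D',C)\rangle$ |
| (T5) | $\langle X,K_n\rangle$ | $\langle\langle C,\_\rangle,\ \Diamond^n\mathsf{edge}(D,C)\rangle$ |

The number of tests depends only on $\Sigma$, and each has size $O(n)$.

**Lemma 13.** *A ground term triggers no test if and only if it is a good tree.*

*Proof.* A term avoids (T1) and (T2) exactly when its descendants at distance less than $n$ are inner nodes and those at distance $n$ are leaves. This says that it is a tree of height $n$. On such a tree:

- (T3) detects two siblings with the same label;
- (T4) detects two equally labelled nodes whose parents have different labels;
- (T5) detects the label of the root at another node.

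A good tree has none of these defects. If the tree is not good, choose two different nodes with the same label whose sum of depths is least. If one is the root, (T5) is triggered. If they are siblings, (T3) is triggered. Otherwise their parents are different nodes, and these have different labels by minimality. Then (T4) is triggered. ∎

### 6.2 A Cover Indexed by Cycle Types

**Theorem 14.** *Let $\Sigma$ be finite commutative. For every $n\ge3$ there is a problem of size $O(n)$ whose complete sets all have at least $2^m$ pairwise inequivalent members, where $m=2^{\lfloor2^{n/2}\rfloor-1}$.*

*Proof.* By Lemma 10 it suffices to find a term-in-context of size $O(n)$ with an irredundant cover of length at least $m$.

*The term.* Take every test twice, once with $X_1$ and once with $X_2$ in place of $X$. List the results as $(R_i,\Delta_i,P_i)$ for $1\le i\le k$. Add $R_0=\langle X_1,X_2\rangle$, $\Delta_0=\emptyset$ and $P_0=\langle Y,Y\rangle$. Name the variables so that the $(\Delta_i,P_i)$ share none with each other and do not contain $X_1,X_2,A,B$. Let

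$$\nabla=\{A\#B\}\cup\bigcup_i\Delta_i,\qquad s=\langle s_0,\dots,s_k\rangle,\qquad s_i=\langle\phi_1,R_i\rangle\oplus\langle\phi_0,P_i\rangle .$$

Then $\nabla$ is satisfiable and $(\nabla,s)$ has size $O(n)$.

*The cover.* For $0\le j\le k$, let $Q_j=(\nabla,\langle q_0,\dots,q_k\rangle)$, where

$$q_j=\langle\phi_1,P_j\rangle\oplus\_\qquad\text{and}\qquad q_i=\langle\phi_0,P_i\rangle\oplus\_\quad(i\ne j).$$

For every $\eta$ respecting $\nabla$,

$$s\eta\in[\![Q_j]\!]\quad\Longleftrightarrow\quad R_j\eta\in[\![\Delta_j,P_j]\!].\tag{3}$$

From left to right, the flag $\phi_1$ forces $P_j$ to match $R_j\eta$. From right to left, the other components match using the values that $\eta$ gives to $A$, $B$ and the variables of the other $P_i$.

Let $\kappa$ be an injection from an $M$-element set $U$ of atoms into the atoms. Extend it to a permutation $\hat\kappa$ of $U\cup\kappa(U)$, and form the cell

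$$L_\kappa=\big(\{a\#Y\mid a\in\kappa(U)\setminus U\},\ \langle Y,\hat\kappa\cdot Y\rangle\big).$$

Define $Q_\kappa$ like $Q_0$, but with $L_\kappa$, written with new atom-variables, in place of $(\Delta_0,P_0)$. As in (3), $s\eta\in[\![Q_\kappa]\!]$ holds exactly when $\langle X_1\eta,X_2\eta\rangle\in[\![L_\kappa]\!]$. Choose one $\kappa$ from each of the finitely many conjugacy classes $\{\pi\kappa\pi^{-1}\}$ of such injections.

The chosen $Q_\kappa$ and $Q_1,\dots,Q_k$ have a common skeleton, and they cover $(\nabla,s)$. Indeed, if $X_1\eta$ or $X_2\eta$ triggers a test, then (3) applies. Otherwise both are good trees. Let $\kappa$ send each label of $X_1\eta$ to the label at the same address of $X_2\eta$. After a renaming, $\kappa$ is one of the chosen injections, and $\langle X_1\eta,X_2\eta\rangle\in[\![L_\kappa]\!]$.

*Members that cannot be omitted.* Let $x$ be a good tree, and let $\theta$ be a permutation of $\mathrm{fa}(x)$ without fixed points. Take $\eta$ with $X_1\eta=x$ and $X_2\eta=\theta\cdot x$. No test is triggered, so $s\eta$ is an instance of none of $Q_1,\dots,Q_k$.

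Suppose that $s\eta\in[\![Q_\kappa]\!]$. After renaming $x$ and conjugating $\theta$ accordingly, $x$ satisfies the constraints of $L_\kappa$ and $\hat\kappa\cdot x\approx\theta\cdot x$. Hence $\hat\kappa$ agrees with $\theta$ on $\mathrm{fa}(x)$. It moves every label, so $\mathrm{fa}(x)\subseteq U\cup\kappa(U)$. The constraints then give $\mathrm{fa}(x)\subseteq U$. Both sets have $M$ elements, so $\mathrm{fa}(x)=U$ and $\kappa=\theta$.

An irredundant subcover therefore keeps one member for each cycle type without fixed points, that is, for each partition of the integer $M$ into parts of size at least $2$.

*Counting.* Put $\ell=\lfloor\sqrt M\rfloor\ge3$. The sum of a subset of $\{2,\dots,\ell\}$ falls short of $M$ by at least $\ell(\ell-1)/2+1>\ell$. Adding the difference as one more part gives different partitions for different subsets. So there are at least $2^{\ell-1}\ge m$ partitions. ∎

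## 7 Matching Upper Bounds

The skeleton of a generalization is small, but its permutations can be arbitrarily long. We show that every generalization can be lowered to a union of cells of bounded width.

Fix a skeleton with at most $N$ nodes. Up to equivalence, it has at most

$$c(N,w)=(w!\,2^w)^N$$

cells of width at most $w$. Indeed, over $w$ fixed atoms each node carries at most one atom or permutation, and each term-variable has one set of forbidden atoms.

### 7.1 Cells of Bounded Width

**Definition 15.** Given a term $r$ and an interpretation $\rho$, an atom $a\in\mathrm{fa}(Y\rho)$ is *displaced for $Y$* if $r$ has subterms $\pi\cdot Y$ and $\pi'\cdot Y$ with $(\pi\rho)(a)\ne(\pi'\rho)(a)$. The *spread* of $\rho$ is the largest number of atoms displaced for a single term-variable.

**Lemma 16.** *Let $H=(\Gamma,r)$ have a skeleton with at most $N$ nodes. Let $\rho$ respect $\Gamma$ and have spread at most $d$. Then $r\rho$ is an instance of a cell below $H$ that has the same skeleton and width at most $N(d+1)$.*

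*Proof.* For each term-variable $Y$ of $r$, pick an occurrence $\pi\cdot Y$, substitute $\pi^{-1}\cdot Y$ for $Y$ throughout $H$, and adjust $Y\rho$ accordingly. This preserves $[\![H]\!]$, $r\rho$ and the spread. So we may assume that each $Y$ has an occurrence with the identity permutation.

Let $V$ be the set of values of the atom-variables of $H$, and let $q$ be $r$ with its atom-variables evaluated. The set $D_Y$ of atoms displaced for $Y$ now consists of the atoms of $\mathrm{fa}(Y\rho)$ that are moved by some permutation on $Y$. Let $U$ consist of the atoms at leaves and binders of $q$, together with $\pi(D_Y)$ for every subterm $\pi\cdot Y$ of $q$. Then $D_Y\subseteq U\subseteq V$ and $|U|\le N(d+1)$.

For each subterm $\pi\cdot Y$, the permutation $\pi$ maps $U\cap\mathrm{fa}(Y\rho)$ into $U$. Choose a permutation $\pi^\circ$ of $U$ that agrees with $\pi$ on this set. Both permutations fix the atoms of $\mathrm{fa}(Y\rho)\setminus U$ and the atoms outside $V$. Thus

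$$\pi(a)=\pi^\circ(a)\quad\text{whenever }a\in\mathrm{fa}(Y\rho)\text{ or }a\notin V.\tag{4}$$

Let $q^\circ$ result from replacing each $\pi$ by $\pi^\circ$, and let $\Delta=\{a\#Y\mid Y\text{ occurs in }r,\ a\in U\setminus\mathrm{fa}(Y\rho)\}$. By (4), $r\rho$ is an instance of the cell $(\Delta,q^\circ)$.

Now let $\sigma$ satisfy $\Delta$. By a renaming that fixes $U$ pointwise, and hence only renames $q^\circ\sigma$, we may assume that the values of $\sigma$ avoid $V\setminus U$. Then $\mathrm{fa}(Y\sigma)\cap V\subseteq\mathrm{fa}(Y\rho)$ for every $Y$ in $r$. So $q^\circ\sigma\approx q\sigma$ by (4), and $q\sigma\in[\![H]\!]$ by Lemma 2. ∎

**Lemma 17.** *Let $H=(\Gamma,r)$ be a generalization for a problem of size $N$, and let $(\nabla,s)$ be either input.*

*(a) Let $\Sigma$ be open, and let $\eta_1,\dots,\eta_k$ respect $\nabla$ and agree on the atom-variables. Then all $s\eta_i$ are instances of one cell below $H$ that has the skeleton of $r$ and width $O(N^2)$.*

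*(b) Let $\Sigma$ be finite commutative, and let $\eta$ respect $\nabla$. Then $s\eta$ is an instance of a cell below $H$ that has the skeleton of $r$ and width $2^{O(N)}$.*

*Proof.* We replace certain subterms $v_j$ by *tags* $\tau_j$ that list their free atoms and that $r$ cannot look into.

*Step 1: the tags.* In case (a), let $X_1,X_2,\dots$ be the term-variables of $s$. Choose distinct free unary symbols $g_j$ that occur in neither $r$ nor $s$. Put

$$X_j\eta^*=\tau_j=g_j(\langle a_1,\dots,a_l,0\rangle),$$

where $a_1,\dots,a_l$ enumerate $\bigcup_i\mathrm{fa}(X_j\eta_i)$. On all other variables $\eta^*$ agrees with $\eta_1$. Let $\eta$ denote an arbitrary one of the $\eta_i$, and put $v_j=X_j\eta$. Let $V_0$ be the set of values of the atom-variables of $s$, so that $|V_0|\le N$.

In case (b), enumerate as $v_1,v_2,\dots$ the subterm occurrences at depth exactly $N$ in the terms $X\eta$, for $X$ in $s$. Obtain $\eta^*$ by replacing each $v_j$ with

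$$\tau_j=\langle c_j,a_1,\dots,a_l,0\rangle .$$

Here $a_1,\dots,a_l$ enumerate $\mathrm{fa}(v_j)$, and $c_j$ is $0$ under $|s\eta|+j$ abstractions. Let $V_0$ consist of the values of the atom-variables of $s$ and all atoms at leaves or binders of depth less than $N$ in the terms $X\eta$. Arities are bounded, so $|V_0|=2^{O(N)}$.

In both cases $\eta^*$ respects $\nabla$, by Lemma 2. Put $u^*=s\eta^*$.

A *copy* of $\tau_j$ is a term equivalent to some $\pi\cdot\tau_j$. A copy determines $j$, and it determines $\pi$ on $\mathrm{fa}(\tau_j)\supseteq\mathrm{fa}(v_j)$. The only copies among the subterms of $u^*$ are the inserted ones. This is clear in (a). In (b), a chain of more than $|s\eta|$ consecutive abstractions must lie within some inserted $c_j$. If it starts at an argument of a pair, it starts at the root of $c_j$.

We also have:

(†) If $q$ has the skeleton of $r$ and $q\sigma\approx u^*$, then every copy in $q\sigma$ lies within the value of some subterm $\pi\cdot Y$ of $q$.

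In (a) this holds because no $g_j$ occurs in $q$. In (b) there is no associativity, so $\approx$ preserves the depths of copies. These depths are at least $N$, while every node of $q$ has depth less than $N$.

*Step 2: removing the tags.* Define $h$ on ground terms by recursion. If $u\approx\pi\cdot\tau_j$, put $h(u)=\pi\cdot v_j$. This is well defined modulo $\approx$. Otherwise $h$ keeps the root of $u$ and is applied to its immediate subterms.

By induction, $h(\pi\cdot u)\approx\pi\cdot h(u)$ and $\mathrm{fa}(h(u))\subseteq\mathrm{fa}(u)$. Being a copy is invariant under $\approx$, and no copy is headed by $\lambda$ or by an equational symbol. Hence $h$ respects $\alpha$-conversion and the axioms. Moreover $h(u^*)\approx s\eta$.

Suppose that $q$ has the skeleton of $r$ and $q\sigma\approx u^*$. Let $\sigma'$ result from applying $h$ to the values that $\sigma$ gives to term-variables. By (†), $q\sigma'\approx h(q\sigma)\approx s\eta$. By Lemma 2, $\sigma'$ respects every context that $\sigma$ respects. So a term-in-context with the skeleton of $r$ that has the instance $u^*$ also has the instance $s\eta$.

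*Step 3: bounding the spread.* The term $u^*$ has the following property.

(‡) Every free occurrence of an atom $a\notin V_0$ is the $i$-th listed atom of a copy of $\tau_j$, for some $i,j$. In every copy of this $\tau_j$ in the term, the $i$-th listed atom is a free occurrence of $a$.

Indeed, outside the inserted tags all atoms and binder names are in $V_0$, and the evaluated permutations of $s$ fix every atom outside $V_0$. The property is preserved by $\alpha$-conversion and by the axioms, since they preserve copies and free occurrences.

As $H$ is a generalization, $r\rho\approx u^*$ for some $\rho$ respecting $\Gamma$. Thus $r\rho$ satisfies (‡). Fix a subterm $\pi\cdot Y$ of $r$, and read all permutations as evaluated under $\rho$. Let $a\in\mathrm{fa}(Y\rho)$ be such that $\pi(a)$ is neither in $V_0$ nor the value of a binder of $r$.

Then $\pi\cdot Y\rho$ contains an occurrence of $\pi(a)$ that is free in $r\rho$. By (‡) and (†), it is the $i$-th listed atom of a copy of some $\tau_j$ lying within $\pi\cdot Y\rho$. For any other subterm $\pi'\cdot Y$ of $r$, the same position of $\pi'\cdot Y\rho$ holds a copy of $\tau_j$ whose $i$-th listed atom is $\pi'(a)$. By (‡), $\pi'(a)=\pi(a)$.

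So the spread of $\rho$ is at most $|V_0|+N$. Lemma 16 gives a cell below $H$, of the required width, with the instance $u^*$. By Step 2 it also has the instance $s\eta$. In case (a) the cell does not depend on which $\eta_i$ was called $\eta$. ∎

### 7.2 The Number and Size of Generalizations

**Theorem 18 (Tight bounds).**

*(a) Let $\Sigma$ be open. A problem of size $N$ with $n$ atom-variables has a complete set with at most $2^{N^{O(1)}\mathrm{Bell}(n)}$ members, each of size $N^{O(1)}\mathrm{Bell}(n)$. Moreover,*

$$\mu_\Sigma(N)=2^{2^{\Theta(N\log N)}}.$$

*(b) Let $\Sigma$ be finite commutative. A problem of size $N$ has a complete set whose members have size $2^{2^{O(N)}}$. Moreover,*

$$\mu_\Sigma(N)=2^{2^{2^{\Theta(N)}}}.$$

*Proof.* The lower bounds are Theorems 11 and 14. For the upper bounds, let $H$ be a generalization and let $w$ be the width bound of Lemma 17. Call a cell a *candidate* if it is below $H$, has the skeleton of $H$, and has width at most $w$. There are at most $c(N,w)$ candidates up to equivalence.

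In (b), the candidates together contain all instances of both inputs. By Lemma 3 their union is a generalization below $H$. Here $c(N,w)=2^{2^{O(N)}}$, so the union has size $2^{2^{O(N)}}$. As $H$ varies, at most $N^{O(N)}2^{c(N,w)}$ inequivalent unions arise, and they form a complete set.

In (a), fix an input and an equality pattern compatible with $\nabla$. We claim that a single candidate contains all instances of this input that arise from this pattern. Otherwise choose, for each candidate, such an instance that it misses. After renaming, the chosen interpretations agree on the atom-variables. This contradicts Lemma 17(a).

Hence a union of at most $2\,\mathrm{Bell}(n)$ candidates is a generalization below $H$. By Lemma 3 it has size $N^{O(1)}\mathrm{Bell}(n)$. At most $N^{O(N)}c(N,w)^{2\,\mathrm{Bell}(n)}$ inequivalent unions arise, and now $c(N,w)=2^{N^{O(1)}}$. ∎

The size bounds have the right order as well. By counting, in any binary encoding some lgg needs $2^{\Omega(N\log N)}$ bits in case (a), and $2^{2^{\Omega(N)}}$ bits in case (b).

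### 7.3 Consequences for Weak Completeness

Following [10], call a set $\mathcal W$ of generalizations *weakly complete* if, for every generalization $G$, there are $(\Gamma,r)\in\mathcal W$ and a context $\Gamma'$ such that $(\Gamma\cup\Gamma',r)$ is a generalization below $G$. We have made explicit that the refined pair must remain a generalization, as it does in the post-processing of [10]. Without this requirement an unsatisfiable $\Gamma'$ would always do.

**Corollary 19.** *Let $\Sigma$ be finite commutative. For the problems of Theorem 14, every weakly complete set has a member $(\Gamma,r)$ whose term $r$ contains $2^{\Omega(n)}$ different atom-variables.*

*Proof.* Let $N=O(n)$ be the size of the problem, and suppose that each term in the set has at most $v$ atom-variables. The refined pairs form a complete set whose terms are among these. Every interpretation of such a term has spread at most $v$. By Lemma 16, the instances of each refined pair therefore form a union of cells with one skeleton and width at most $w=N(v+1)$.

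So there are at most $N^{O(N)}2^{c(N,w)}$ inequivalent refined pairs. Comparing with Theorem 14 and taking logarithms twice gives $Nw\log w=\Omega(2^{n/2})$. Hence $v=2^{\Omega(n)}$. ∎

A run of $\mathrm{NAU}_{\mathsf C}$, including its equivariance calls, introduces only polynomially many atom-variables. Over finite commutative signatures it is therefore not weakly complete in this sense.

## 8 The Size of a Single Least General Generalization

Counting shows that some lggs are large, but each problem might still have a small one. We now rule this out under a standard hypothesis. Here $\oplus$ may be A, C or AC, and $\Sigma$ is any signature as in Section 2.

View $\mathrm{SAT}$ as a set of binary strings, and fix a length $n$ at which it has a member. With $x,y$ ranging over $\{0,1\}^n$, let

$$\mathcal L=\{0xy\mid x\in\mathrm{SAT}\}\cup\{1xy\mid y\in\mathrm{SAT}\}.$$

Put $l=2n+1$. A *code* of $z\in\{0,1\}^l$ is a tuple $\langle a_0,a_1,a_{z_1},\dots,a_{z_l}\rangle$ with $a_0\ne a_1$. All codes of $z$ are renamings of each other.

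By the Cook–Levin theorem, $\mathcal L$ is the projection onto the first $l$ variables of the solutions of a 3-CNF formula of size $n^{O(1)}$. We translate this formula into a context $\nabla$ containing $A_0\#A_1$. An atom-variable $C$ is made *Boolean* by the constraint $C\#\lambda A_0.\lambda A_1.C$.

- The two literals of the $i$-th propositional variable become Boolean atom-variables $C_i,\bar C_i$ with $C_i\#\bar C_i$.
- A clause whose literals are represented by $W,W',W''$ becomes $A_1\#\lambda W.\lambda W'.\lambda W''.A_1$.
- We add Boolean atom-variables $D_1,\dots,D_{2n}$ with no further constraints.

Let $\mathcal S_n$ be the selection problem with inputs $(\nabla,\mathsf{two}(q_0,q_1))$ and $(\nabla,\mathsf{one}(p))$, where

$$q_b=\langle A_0,A_1,A_b,D_1,\dots,D_{2n}\rangle,\qquad p=\langle A_0,A_1,C_1,\dots,C_l\rangle .$$

It has size $n^{O(1)}$. The first input offers codes of $0xy$ and $1xy$, for all $x,y$. The instances of $(\nabla,p)$ are the codes of the members of $\mathcal L$.

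**Lemma 20.** *Let $H$ be an lgg of $\mathcal S_n$. Let $\mathcal C$ be the set of strings whose codes $w$ satisfy $(0\oplus w)\oplus0\in[\![H]\!]$. For all $x,y$:*

*(i) at least one of $0xy$ and $1xy$ is in $\mathcal C$;*

*(ii) if exactly one of them is in $\mathcal L$, then the other is not in $\mathcal C$.*

*Proof.* The set $\mathcal C$ depends only on $[\![H]\!]$. By Lemma 8 and minimality, we may assume that $H=(\Gamma,\mathsf{one}(r'))$ is focused. Then (i) follows from (1) and (2).

For (ii), let $z^*$ be the one of the two strings that is outside $\mathcal L$. We construct a generalization below $H$ that excludes $z^*$.

All codes have the same skeleton and contain no equational symbol. So the value of a term-variable $Y$ of $r'$ has the same skeleton in all interpretations that turn $r'$ into a code. Substitute for each such $Y$, throughout $H$, a term of that skeleton with new atom-variables at its leaves. Then $r'$ becomes a tuple $\langle W'_0,W'_1,W_1,\dots,W_l\rangle$, and no instance in which $r'$ is a code is lost.

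For each $i$, add separately the constraint $W_i=W'_{1-z^*_i}$. Let $H'$ be the union of these $l$ terms-in-context, given by Lemma 3. Then:

- $H'$ is below $H$;
- $H'$ keeps every instance of $H$ that is obtained with $r'$ a code of a string other than $z^*$;
- $(0\oplus w)\oplus0\notin[\![H']\!]$ for codes $w$ of $z^*$.

We check that $H'$ is a generalization. Let $w$ code a member of $\mathcal L$, let $e_1,e_2$ be ground terms, and let $a$ be fresh for both. The term $((\lambda a.e_1)\oplus w)\oplus(\lambda a.e_2)$ is an instance of $H$. In any interpretation witnessing this, $r'$ has the value $w$, and $Z_1,Z_2$ have the values $\lambda a.e_1,\lambda a.e_2$, possibly interchanged if $\oplus$ is AC. Dropping the two binders changes no set of free atoms. Hence $(e_1\oplus w)\oplus e_2$ is an instance of $H$ obtained with $r'$ equal to $w$, and $H'$ keeps it. So the second input is below $H'$.

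Now let $\mathsf{two}(w_0,w_1)$ be an instance of the first input. If neither $w_b$ codes $z^*$, then $H'$ keeps this instance, by (1). If one does, the other codes a member of $\mathcal L$. By (1) the term is then an instance of the second input, and hence of $H'$.

By minimality $H'$ is equivalent to $H$, so $z^*\notin\mathcal C$. ∎

**Theorem 21.** *If the problems $\mathcal S_n$ have lggs of size polynomial in $n$, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* The question whether $u\in[\![H]\!]$, given $u$ and $H$, is in NP. Guess values for the atom-variables, and values with at most $|u|$ nodes for the term-variables in the term of $H$. By Lemma 2 the other term-variables can be set to $0$. Then check the context and check $\approx$. The latter takes polynomial time using de Bruijn indices, flattening and sorting. So with a polynomial-size lgg as advice, membership in the set $\mathcal C$ of Lemma 20 has polynomial certificates.

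Say that $x$ *vouches for* $y$ if $0xy\in\mathcal C$ or $1yx\in\mathcal C$. By Lemma 20(i), of any two strings, equal or not, one vouches for the other. By Lemma 20(ii), a string outside $\mathrm{SAT}$ never vouches for a string in $\mathrm{SAT}$.

By averaging, every nonempty set of strings has a member that vouches for at least half of the set. Start with $\{0,1\}^n\setminus\mathrm{SAT}$, choose such a member, remove the strings it vouches for, and repeat. This selects at most $n+1$ strings, all outside $\mathrm{SAT}$. A string of length $n$ is outside $\mathrm{SAT}$ exactly when one of them vouches for it.

With these strings added to the advice, the complement of $\mathrm{SAT}$ is in NP/poly. The lengths at which $\mathrm{SAT}$ has no member need only one bit of advice. ∎

The inclusion $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ would collapse the polynomial hierarchy to its third level [14].

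## 9 Conclusion and Future Work

With atom-variables, the worst-case number of lggs is doubly exponential over open signatures and triply exponential over finite commutative ones. These bounds follow from the semantic ordering itself, so they apply to every algorithm that lists a complete set. Our upper bounds cover only these two classes of signatures, while Theorems 11 and 21 need only the standing assumption of Section 2. Theorem 21 is conditional, and we do not prove an unconditional lower bound for the smallest lgg.

Our examples have many lggs because their choices are independent. An algorithm could therefore return the cases and the options for each case instead of all their combinations. Finding compact representations of this kind is left for future work.
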